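\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[font=footnotesize]{caption}
\usepackage{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cmax}{\bar c}
\DeclareMathOperator{\opt}{OPT}

\title{A Tight Lower Bound for Deterministic Truthful Scheduling\\
of Unit Tasks with Private Speeds and Private Free Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider truthful makespan minimization on $n$ selfish unrelated machines.
The lower bound of $2.755$ of Giannakopoulos, Hammerl and Po\c{c}as for
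deterministic mechanisms has since been raised to the tight value $n$ by
Christodoulou, Koutsoupias and Kov\'acs [STOC'23], using tasks that are
prohibitively expensive on all but two machines. We show that the bound of $n$
already holds for unit tasks, when each machine has only a private speed and a
private set of tasks that cost her nothing. For every $\delta>0$ and sufficiently
many tasks, we obtain a lower bound of $n-\delta$ on a finite domain of this kind.
Its processing times are $0$, one tiny value $\varepsilon$, and values in
$[1,1+\delta]$. On the same domain a truthful-in-expectation mechanism has ratio
at most $1+\delta$. Thus randomization, which gains less than a factor of $2$ on
the unrestricted domain, gains here essentially the largest possible factor, $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the scheduling problem of Nisan and Ronen~\cite{NR01}, $m$ tasks have to be
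distributed among $n$ machines whose processing times are private. A mechanism
collects reports, allocates the tasks and pays the machines. It is
\emph{truthful} if no machine can profit from a false report. Its quality is
measured by comparing its makespan, the largest load of a machine, with the
optimal one.

Nisan and Ronen observed that the VCG mechanism, which gives each task to a
fastest machine, is $n$-approximate. They proved a lower bound of $2$ for
deterministic mechanisms and conjectured that $n$ is the right answer. The lower
bound rose to $2.414$~\cite{CKV09}, to $2.618$~\cite{KV13}, and then to $2.755$
in the paper of Giannakopoulos, Hammerl and Po\c{c}as~\cite{GHP20}, which is our
starting point. Bounds of $3$~\cite{DS20} and $1+\sqrt{n-1}$~\cite{CKK21}
followed. Finally, Christodoulou, Koutsoupias and Kov\'acs~\cite{CKK23} proved
the conjecture. Their theorem is the closest earlier result to ours. Its proof
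uses multigraph instances: each task is an edge between two machines and is
extremely expensive on all the others, and the costs at the endpoints range over
many different sizes.

Much plainer instances suffice if the mechanism has some further property. The
bound of $n$ was known earlier for mechanisms with additive
payments~\cite{NR01}, for strongly monotone mechanisms~\cite{MS18}, and for
anonymous mechanisms~\cite{ADL12}. Those proofs make one machine take a set of
tasks that every machine could process in about the same time. This suggests
asking whether \emph{every} deterministic truthful mechanism of finite ratio
fails in this way.

There are reasons to expect otherwise, since restricted domains often admit good
mechanisms. For related machines, where only a speed is private, Archer and
Tardos~\cite{AT01} gave an optimal truthful mechanism. Lavi and Swamy~\cite{LS09}
gave a deterministic $2$-approximation when all processing times take one of two
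public values. Yu~\cite{Yu09} obtained a randomized constant approximation for
two narrow ranges of values. Auletta, Christodoulou and Penna~\cite{ACP15}
studied machines with a single private bit, and separated two notions of
randomized truthfulness in that setting.

On the unrestricted domain, the power of randomization is now understood.
Following a linear lower bound for discrete distributions over truthful
mechanisms~\cite{ACKKS26a}, Anastasiadis et al.~\cite{ACKKS26b}, Wang, Xu and
Zhang~\cite{WXZ26}, and Li~\cite{Li26} proved a lower bound of $(n+1)/2$ for
mechanisms that are truthful in expectation. This is tight for
$n\geq3$~\cite{Li26}, and universally truthful mechanisms achieve
$n/2+o(n)$~\cite{ACKKS26a,ACKKS26b}. So randomization saves less than a factor
of $2$ there.

\subsection{Our Results and Techniques}\label{sec:results}

Because of VCG, the number $n$ in the lower bound cannot be increased. We
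strengthen the theorems of~\cite{GHP20} and~\cite{CKK23} by proving the same
bound on a far smaller domain, on which randomized mechanisms are almost optimal.

In our domain all tasks have unit size. Machine $i$ has a private \emph{rate}
$c_i$, the inverse of her speed, and a private set of tasks that are \emph{free}
for her, for instance because she has their results in a cache. Every other task
costs her $c_i$. Neither kind of private information is an obstacle alone. With
public free sets we are left with related machines, and~\cite{AT01} applies. With
public rates we can choose an optimal schedule that uses a zero cost for each
task that has one. It is made truthful by paying $c_i$ to machine $i$ for each of
her tasks that is free for no other machine.

Our main result (\cref{th:main}) is that the two together already give the worst
possible ratio. For every $\delta>0$ and sufficiently many tasks, deterministic
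truthful mechanisms have ratio at least $n-\delta$, even if the only allowed
rates are finitely many numbers in $[1,1+\delta]$ and one tiny number
$\varepsilon$. The reason is a structural statement (\cref{th:concentration}).
For any $N$, given enough rates and tasks, every such mechanism of finite ratio
has an instance on which exactly $N$ tasks are free for nobody, and a single
machine receives all but $(n-1)(n-2)$ of them. The rate $\varepsilon$ does not
occur in this instance, so its machines have almost equal speeds.

On the same domain there is a $(1+\delta)$-approximate mechanism that is truthful
in expectation, and an $O(\log n/\log\log n)$-approximate one that is universally
truthful (\cref{th:randomized}); see \cref{table:bounds}. In particular, our
lower bound cannot follow from any argument that applies equally to randomized
mechanisms.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
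\toprule
 & Deterministic & Universally truthful & In expectation\\
\midrule
Unrestricted (previous work) & $n$ & $n/2+o(n)$ & $(n+1)/2$\\
Our domain (this paper) & $\geq n-\delta$ & $O(\log n/\log\log n)$ & $\leq1+\delta$\\
\bottomrule
\end{tabular}
\caption{Best approximation ratios of truthful mechanisms for $n\geq3$ machines.
The top line is from~\cite{NR01,CKK23,ACKKS26a,ACKKS26b,WXZ26,Li26}. The bottom
line concerns the finite domain of \cref{th:main}, which depends on $n$ and
$\delta$.}
\label{table:bounds}
\end{table}

Our proof does not use the results of~\cite{CKK23} or any characterization of
truthful mechanisms, so it is also a new proof of the Nisan--Ronen conjecture.
Call a task \emph{active} if it is free for nobody. We construct instances with
$0,1,\dots,N$ active tasks such that, for \emph{all machines simultaneously},
declaring one active task free has the same effect on utility as moving to the
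preceding instance. For suitable rates, every machine that holds an active task
then holds exactly one fewer in the preceding instance. As the total drops by
only one, this is incompatible with a balanced allocation.

Surrounding the relevant tasks with many tasks that have a zero cost is an idea
from the work on the conjecture~\cite{CKK21,CKK23}. The papers
\cite{ACKKS26b,WXZ26,Li26} use such padding to make a task with a zero cost
irrelevant. They do so by averaging the mechanism, which makes it fractional. We
have to preserve integrality, and use other known tools instead: the
Margulis--Russo formula~\cite{Russo81}, the number-on-the-forehead model of
Chandra, Furst and Lipton~\cite{CFL83}, a block-by-block selection in the style
of Shelah's proof of the Hales--Jewett theorem~\cite{Shelah88}, and Ramsey's
theorem~\cite{Ramsey30}.

The result has three limitations. The number of tasks is enormous,
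whereas~\cite{GHP20} needs only $2n-1$. The number of rates grows polynomially
with $n$ and $1/\delta$. Finally, the mechanism must be truthful and have finite
ratio also when the rate $\varepsilon$ may be reported; we do not know whether
this rate can be dropped.

\section{Notation and Preliminaries}\label{sec:prelims}

This section defines our domain and records the two consequences of truthfulness
that we need (\cref{lem:disutility,lem:bounded}). We write $[k]=\{1,\dots,k\}$
and assume throughout that $n\geq2$.

\subsection{Unrelated Machine Scheduling}

An instance is a nonnegative $n\times m$ matrix $t$, where $t_{ij}$ is the time
that machine $i$ needs for task $j$. Row $i$ is denoted by $t_i$ and the other
rows by $t_{-i}$. A \emph{domain} specifies a set of allowed rows, and consists
of all matrices made of such rows.

\begin{definition}[Patterns and rates]
A \emph{pattern} is a matrix $x\in\{0,1\}^{n\times m}$. Task $j$ is \emph{free}
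for machine $i$ if $x_{ij}=0$. A task, or its column, is \emph{active} if it is
free for no machine, and \emph{inactive} otherwise. For a vector $c$ of positive
\emph{rates}, $(x,c)$ denotes the instance $t_{ij}=c_ix_{ij}$. For a set $C$ of
positive numbers, let
\[
\D_m(C)=\bigl\{(x,c): x\in\{0,1\}^{n\times m},\ c\in C^n\bigr\}.
\]
\end{definition}

A \emph{deterministic mechanism} maps each instance $t$ of its domain to payments
$p(t)\in\R^n$ and an allocation $a(t)\in\{0,1\}^{n\times m}$ with
$\sum_i a_{ij}(t)=1$ for all $j$. We make no assumption on its running time or on
the signs of its payments.

\subsection{Truthfulness and Monotonicity}

Let $u_i(t)=p_i(t)-a_i(t)\cdot t_i$ be the utility of machine $i$ when she
reports her true row.

\begin{definition}[Truthful mechanism]
A deterministic mechanism is \emph{truthful} if, whenever two instances $t,t'$ of
its domain differ only in row $i$,
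\begin{equation}\label{eq:TR}
u_i(t')\geq p_i(t)-a_i(t)\cdot t'_i.\tag{TR}
\end{equation}
A randomized mechanism is \emph{truthful in expectation} if its expected
allocations and payments satisfy~\eqref{eq:TR}. It is \emph{universally truthful}
if it is a probability distribution over deterministic truthful mechanisms.
\end{definition}

Following~\cite{ACKKS26b}, we work with the \emph{disutility}
\[
V_i(t)=u_i(0,t_{-i})-u_i(t),
\]
which vanishes when row $i$ is zero. We define the \emph{influence} of entry
$(i,j)$ on $(x,c)$ as
\[
I_{ij}(x,c)=V_i(x,c)-V_i(x',c),
\]
where $x'$ is $x$ with entry $(i,j)$ set to $0$. The first part of the next lemma
is the standard utility form of monotonicity; see~\cite{Rochet87}.

\begin{lemma}\label{lem:disutility}
Every deterministic truthful mechanism on a domain $\D_m(C)$ has the following
properties.
\begin{enumerate}
\item If $t,t'$ differ only in row $i$, then
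\begin{equation}\label{eq:MON}
a_i(t')\cdot(t'_i-t_i)\leq V_i(t')-V_i(t)\leq a_i(t)\cdot(t'_i-t_i).\tag{MON}
\end{equation}
\item Influences are nonnegative. If $x_{ij}=1$ and machine $i$ receives task $j$
on $(x,c)$, then $I_{ij}(x,c)=c_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $V_i(t')-V_i(t)=u_i(t)-u_i(t')$, so the upper bound in~\eqref{eq:MON} is
a rearrangement of~\eqref{eq:TR}. Exchanging $t$ and $t'$ gives the lower bound.
For the second part, $I_{ij}(x,c)=0$ if $x_{ij}=0$. If $x_{ij}=1$,
then~\eqref{eq:MON} gives $c_ia_{ij}(x,c)\leq I_{ij}(x,c)\leq c_i$.
\end{proof}

\subsection{Approximation ratio}

The \emph{makespan} of an allocation $a$ on $t$ is $\max_i a_i\cdot t_i$, and
$\opt(t)$ is its minimum over all allocations. A mechanism is
\emph{$\rho$-approximate} if its (expected) makespan is at most $\rho\opt(t)$ on
every instance of its domain. Its \emph{approximation ratio} is the least such
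$\rho$, or $\infty$ if there is none. Most of our argument needs only a weak
consequence of a finite ratio.

\begin{definition}[Admissible mechanism]
A mechanism is \emph{admissible} if it is deterministic and truthful, and has
makespan $0$ whenever $\opt(t)=0$.
\end{definition}

The following lemma is the only step of the lower bound in which a machine
reports the rate $\varepsilon$. It bounds the disutility independently of the
number of inactive tasks.

\begin{lemma}\label{lem:bounded}
Let $C$ be a finite set of rates, $\cmax=\max C$, and $0<\varepsilon\leq1/m$.
Consider an admissible mechanism on $\D_m(C\cup\{\varepsilon\})$. If $x$ has at
most $s$ active tasks and $c\in C^n$, then
\[
0\leq V_i(x,c)\leq1+s\cmax\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Nonnegativity follows from~\eqref{eq:MON} by comparison with the zero row. Obtain
$x'$ from $x$ by making all active tasks free for machine $i$, and obtain $c'$
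from $c$ by replacing $c_i$ with $\varepsilon$. Since $\opt(x',c')=0$, on this
instance machine $i$ receives only tasks with $x'_{ij}=0$. Three applications
of~\eqref{eq:MON} now give
\[
V_i(x,c)\leq V_i(x',c)+s\cmax\leq V_i(x',c')+s\cmax\leq m\varepsilon+s\cmax.
\qedhere
\]
\end{proof}

\section{Lower Bound}\label{sec:lower-bound}

Fix an integer $N\geq1$ and a finite set $C$ of positive rates with
\begin{equation}\label{eq:many-rates}
|C|>2nN^2.
\end{equation}
Let $\cmax=\max C$, and let $\eta$ be one tenth of the smallest distance between
two elements of $C$. Our construction is summarized by the following lemma, whose
proof is postponed to \cref{sec:chain-proof}.

\begin{lemma}\label{lem:chain}
There is an integer $m=m(n,N,C)$ such that, for every $0<\varepsilon\leq1/m$ and
every admissible mechanism on $\D_m(C\cup\{\varepsilon\})$, there are patterns
$x^0,\dots,x^N$ with the following properties. Pattern $x^s$ has exactly $s$
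active tasks, and for all $s$ and all $c\in C^n$:
\begin{enumerate}
\item on $(x^s,c)$, every inactive task goes to a machine for which it is free;
\item if machine $i$ receives an active task on $(x^s,c)$, then
\[
\bigl|V_i(x^s,c)-V_i(x^{s-1},c)-c_i\bigr|\leq4\eta.
\]
\end{enumerate}
\end{lemma}

For one given machine, the second property is easy to achieve: by
\cref{lem:disutility}, it suffices to make one of her active tasks free for her.
The content of the lemma is that one pattern $x^{s-1}$ serves all machines. It
may differ from $x^s$ in every row.

In the next two steps we fix such a mechanism and such patterns. Let $k_i(s,c)$
be the number of active tasks that machine $i$ receives on $(x^s,c)$, so that
\begin{equation}\label{eq:sum}
\sum_{i=1}^n k_i(s,c)=s.
\end{equation}

\subsection{Step 1: Choosing the rates}

We look for rates at which no machine changes her number of active tasks by
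becoming slightly slower. At such rates, the disutilities determine these
numbers.

\begin{lemma}\label{lem:rates}
There is $c\in C^n$ such that, for all $i\in[n]$ and $s\in[N]$,
\begin{equation}\label{eq:descent}
k_i(s,c)\geq1\quad\Longrightarrow\quad k_i(s-1,c)=k_i(s,c)-1.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $c_i<\cmax$. Obtain $c'$ from $c$ by raising $c_i$ to the next
element of $C$, and put $\Delta=c'_i-c_i\geq10\eta$. By~\eqref{eq:MON} and part~1
of \cref{lem:chain},
\begin{equation}\label{eq:slope}
\Delta\,k_i(s,c')\leq V_i(x^s,c')-V_i(x^s,c)\leq\Delta\,k_i(s,c)
\qquad(0\leq s\leq N).
\end{equation}
In particular, $k_i(s,c)$ is nonincreasing in $c_i$. Call $c$ \emph{stable} for
$i$ if $c_i<\cmax$ and $k_i(s,c')=k_i(s,c)$ for all $s$.

For fixed $c_{-i}$, the integer $\sum_s k_i(s,c)$ lies between $0$ and $N^2$. It
drops strictly after every unstable value $c_i<\cmax$. Hence at most
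$N^2+1\leq2N^2$ values of $c_i$ are unstable. At most $2nN^2|C|^{n-1}$ vectors
are therefore unstable for some machine. By~\eqref{eq:many-rates}, some $c$ is
stable for all machines.

Take this $c$, suppose that $k_i(s,c)\geq1$, and define $c'$ and $\Delta$ as
above. Stability makes~\eqref{eq:slope} an equality for both $s$ and $s-1$. Thus
\[
\Delta\bigl(k_i(s,c)-k_i(s-1,c)\bigr)
=\bigl[V_i(x^s,c')-V_i(x^{s-1},c')\bigr]-\bigl[V_i(x^s,c)-V_i(x^{s-1},c)\bigr].
\]
Stability also gives $k_i(s,c')\geq1$, so part~2 of \cref{lem:chain} applies to
both brackets. The right-hand side is therefore within $8\eta<\Delta$ of
$c'_i-c_i=\Delta$. Since $k_i(s,c)-k_i(s-1,c)$ is an integer, it equals $1$.
\end{proof}

\subsection{Step 2: One machine gets almost all active tasks}

\begin{lemma}\label{lem:counting}
For the rates $c$ of \cref{lem:rates}, we have
$\max_i k_i(N,c)\geq N-(n-1)(n-2)$.
\end{lemma}

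\begin{proof}
We omit $c$ from the notation. We first show that, for $s\in[N]$,
\begin{equation}\label{eq:stay-small}
k_i(s)\leq n-2\quad\Longrightarrow\quad k_i(s-1)\leq n-2.
\end{equation}
If $k_i(s)\geq1$, this follows from~\eqref{eq:descent}. Otherwise the set
$P=\{h:k_h(s)\geq1\}$ does not contain $i$. By~\eqref{eq:sum}
and~\eqref{eq:descent}, the machines of $P$ hold $s-|P|$ of the $s-1$ active
tasks of $x^{s-1}$. Hence $k_i(s-1)\leq|P|-1\leq n-2$.

Now let $s^*=N-\max_i k_i(N)$. Repeated use of~\eqref{eq:descent} gives
$k_i(N-k_i(N))=0$ for every $i$. Since $N-k_i(N)\geq s^*$, repeated use
of~\eqref{eq:stay-small} then gives $k_i(s^*)\leq n-2$. Moreover, $k_i(s^*)=0$
for a machine that maximizes $k_i(N)$. By~\eqref{eq:sum},
$s^*\leq(n-1)(n-2)$.
\end{proof}

\subsection{Main result}

The two steps yield the following structural theorem.

\begin{theorem}\label{th:concentration}
Let $n\geq2$ and $N\geq1$, and let $C$ be a finite set of more than $2nN^2$
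positive numbers. There is $m_0$ such that the following holds for all
$m\geq m_0$ and $0<\varepsilon\leq1/m_0$. For every admissible mechanism on
$\D_m(C\cup\{\varepsilon\})$, there is an instance in $\D_m(C)$ with exactly $N$
active tasks, at least $N-(n-1)(n-2)$ of which go to the same machine.
\end{theorem}

\begin{proof}
Let $m_0$ be the integer of \cref{lem:chain}. If $m=m_0$, take the instance
$(x^N,c)$ of \cref{lem:counting}. If $m>m_0$, make the last $m-m_0$ tasks free
for everybody. They then affect neither utilities nor loads, so the mechanism
induces an admissible one on the first $m_0$ tasks.
\end{proof}

\begin{theorem}\label{th:main}
Let $n\geq2$ and $0<\delta<1$. There are an integer $m$ and a set
$C\subset[1,1+\frac{\delta}{2n}]$ of $O(n^7/\delta^2)$ rates such that, with
$\varepsilon=\frac{\delta}{2m}$, every deterministic truthful mechanism on
$\D_m(C\cup\{\varepsilon\})$ has approximation ratio at least $n-\delta$. If its
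ratio is finite, the lower bound is witnessed by an instance in $\D_m(C)$.
\end{theorem}

\begin{proof}
Put $\beta=\delta/(2n)$ and $N=n\lceil n/\beta\rceil$, so that $n^2\leq\beta N$.
Let $C$ be any set of $2nN^2+1$ numbers in $[1,1+\beta]$, and let $m=m_0$ be
given by \cref{th:concentration}. A deterministic truthful mechanism with finite
ratio is admissible. On the instance of \cref{th:concentration}, its makespan is
at least $N-n^2\geq(1-\beta)N$.

On the other hand, we can give every inactive task to a machine for which it is
free, and $N/n$ active tasks to each machine. Hence $0<\opt\leq(1+\beta)N/n$, and
the ratio is at least
\[
n\,\frac{1-\beta}{1+\beta}\geq n(1-2\beta)=n-\delta.\qedhere
\]
\end{proof}

A truthful mechanism remains truthful on a subdomain. Letting $\delta\to0$
therefore gives the tight bound of $n$ for arbitrary positive rates and an
unbounded number of tasks. In particular, it gives the theorem of~\cite{CKK23}
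for the unrestricted domain.

\begin{remark}[Positive processing times]
Exact zeros are not essential. Add a constant $0<\zeta<\varepsilon/(nm)$ to every
entry of every instance in the domain of \cref{th:main}. Suppose that a
deterministic truthful mechanism has ratio at most $n$ on this shifted domain.
Running it on shifted reports, and lowering payments by $\zeta$ per allocated
task, gives a truthful mechanism on the original domain. If $\opt(t)=0$, the
shifted makespan is at most $nm\zeta<\varepsilon$, so this mechanism is
admissible. Now shift the instance of \cref{th:concentration}. The makespan is at
least $N-(n-1)(n-2)\geq(1-\beta)N+1$, and the optimum is at most
$((1+\beta)N+1)/n$. The ratio is again at least $n-\delta$.
\end{remark}

\subsection{Proof of \texorpdfstring{\cref{lem:chain}}{Lemma 3}}
\label{sec:chain-proof}

The proof has three parts. First we find $L$ tasks on which a machine's own
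entries hardly affect her disutility, except in active columns. Among these we
then hide $B$ active tasks, each of which can be switched off without any machine
noticing the change in the other rows. Finally we select $N$ of the $B$ tasks for
which only the number of those switched on matters.

\paragraph{Inactive tasks have little influence.}
Given a pattern $X$, distinct tasks $j_1,\dots,j_L$ and a matrix
$w\in\{0,1\}^{n\times L}$, let $X^w$ be the pattern obtained from $X$ by
replacing column $j_\ell$ with column $\ell$ of $w$, for every $\ell\in[L]$.

\begin{lemma}\label{lem:padding}
For every $L\geq1$ there is $m$ with the following property. For every
$0<\varepsilon\leq1/m$ and every admissible mechanism on
$\D_m(C\cup\{\varepsilon\})$, there are a pattern $X$ without active tasks and
distinct tasks $j_1,\dots,j_L$ such that, for all $w\in\{0,1\}^{n\times L}$ and
$c\in C^n$:
\begin{enumerate}
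\item on $(X^w,c)$, every inactive task goes to a machine for which it is free;
\item if $w'$ arises from $w$ by setting to $0$ some entries of row $i$ that lie
in inactive columns, then $|V_i(X^w,c)-V_i(X^{w'},c)|\leq\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=\min\{\eta/L,\min C\}$. It suffices to arrange that
\begin{equation}\label{eq:small-influence}
I_{ij}(X^w,c)<\theta\quad\text{for all $w$, $c$, $i$ and all inactive tasks $j$
of $X^w$.}
\end{equation}
Indeed, part~1 then follows from part~2 of \cref{lem:disutility}. Part~2 follows
by changing the at most $L$ entries one at a time.

Set
\[
\Lambda=1+L\cmax,\qquad T=\frac{3\Lambda\,n\,2^{nL}|C|^n}{\theta},\qquad
\nu=\frac{e^{-n(T+1)}}{n},\qquad M=\Bigl\lceil\frac L\nu\Bigr\rceil,\qquad m=LM.
\]
We draw $X$ at random. Independently, each machine $i$ draws $\tau_i$ uniformly
from $[1,T+1]$, and each task $j$ draws an \emph{owner} $o_j$ uniformly from
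$[n]$. Put $X_{ij}=0$ if $i=o_j$. Given these draws, every other entry $X_{ij}$
is independently $1$ with probability $e^{-\tau_i}$. Then $X$ has no active task.

Conditional on $\tau=(\tau_1,\dots,\tau_n)$, the columns of $X$ are independent.
Moreover, each of them equals any prescribed inactive column with probability at
least $\nu$: the owner falls on a given zero of that column with probability
$1/n$, and then each other entry matches with probability at least $e^{-(T+1)}$.

We claim the following. Let $S$ be a fixed set of at most $L$ tasks, and let $Y$
be $X$ with the columns in $S$ replaced by fixed columns. Then
\begin{equation}\label{eq:russo}
\E\sum_{j\notin S}I_{ij}(Y,c)\leq\frac\Lambda T\qquad\text{for all $i$ and $c$.}
\end{equation}
To see this, condition on the owners and on all rows other than $i$. These are
independent of $\tau_i$. Now $V_i(Y,c)$ is a function $f$ of the bits $Y_{ij}$
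with $j\in U=\{j\notin S:o_j\neq i\}$. Its values lie in $[0,\Lambda]$ by
\cref{lem:bounded}. Write $\E_\pi$ for the expectation when these bits are
independently $1$ with probability $\pi$, and let $g(\pi)=\E_\pi f$.
Differentiating this polynomial one bit at a time (the Margulis--Russo formula)
gives
\[
\pi g'(\pi)=\sum_{j\in U}\pi\,\E_\pi\bigl[f|_{Y_{ij}=1}-f|_{Y_{ij}=0}\bigr]
=\E_\pi\sum_{j\notin S}I_{ij}(Y,c),
\]
because an entry equal to $0$ has influence $0$. Averaging over $\tau_i$, we
obtain
\[
\frac1T\int_1^{T+1}e^{-\sigma}g'(e^{-\sigma})\,d\sigma
=\frac{g(e^{-1})-g(e^{-T-1})}{T}\leq\frac\Lambda T,
\]
which proves~\eqref{eq:russo}.

Next, split the tasks into groups $G_1,\dots,G_L$ of size $M$. Draw $j_\ell$
uniformly from $G_\ell$, independently of everything else. Fix $w$, $c$ and $i$.
By~\eqref{eq:russo}, the sum of $I_{ij}(X^w,c)$ over
$j\notin\{j_1,\dots,j_L\}$ has expectation at most $\Lambda/T$.

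Now suppose that column $\ell$ of $w$ is inactive. Condition on the tasks $j_h$
with $h\neq\ell$, and let $Y$ be $X$ with only these $L-1$ columns replaced
according to $w$. For $j\in G_\ell$, let $Y^j$ be $Y$ with column $j$ replaced by
column $\ell$ of $w$. Conditional on $\tau$, the event $Y=Y^j$ depends only on
column $j$ of $X$. It is therefore independent of $Y^j$, and it has probability
at least $\nu$. Since influences are nonnegative,
$\nu\,\E I_{ij}(Y^j,c)\leq\E I_{ij}(Y,c)$. Together with~\eqref{eq:russo}, this
gives
\[
\E I_{ij_\ell}(X^w,c)=\frac1M\sum_{j\in G_\ell}\E I_{ij}(Y^j,c)
\leq\frac{\Lambda}{M\nu T}\leq\frac{\Lambda}{LT}.
\]

Thus the sum of $I_{ij}(X^w,c)$ over all inactive tasks $j$ has expectation at
most $2\Lambda/T$. Summing also over the $n2^{nL}|C|^n$ choices of $(w,c,i)$
gives expectation at most $2\theta/3$. Some outcome therefore
satisfies~\eqref{eq:small-influence}.
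\end{proof}

\paragraph{Hiding active tasks.}
We use the standard counting fact that some functions are hard in the
number-on-the-forehead model~\cite{CFL83}, in which player $i$ sees all inputs
except her own.

\begin{lemma}\label{lem:forehead}
For every integer $r\geq1$ there are $q$ and $F\subseteq[q]^n$ with the following
property. For all maps $\phi_1,\dots,\phi_n:[q]^{n-1}\to[r]$, there are $y\in F$
and $z\in[q]^n\setminus F$ such that $\phi_i(y_{-i})=\phi_i(z_{-i})$ for all $i$.
\end{lemma}

\begin{proof}
A set $F$ without this property is a union of fibres of the map
$y\mapsto(\phi_i(y_{-i}))_{i\in[n]}$, for some $\phi_1,\dots,\phi_n$. There are
at most $r^{nq^{n-1}}2^{r^n}$ such sets. For large $q$, this is less than the
number $2^{q^n}$ of subsets of $[q]^n$.
\end{proof}

We turn such a set $F$ into a \emph{block} of columns, one for each $f\in F$. For
$y\in[q]^n$, define the $0/1$ matrix $Q(y)$ on this block by
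\[
Q(y)_{if}=1\iff f_i=y_i.
\]
Row $i$ of $Q(y)$ depends only on $y_i$, and column $f$ is active if and only if
$f=y$. So $Q(y)$ has exactly one active column if $y\in F$, and none otherwise.

In the next lemma, given columns $e_1,\dots,e_B$ and $S\subseteq[B]$, we write
$w[i,S]$ for the matrix $w$ with row $i$ replaced by the indicator vector of
$\{e_b:b\in S\}$.

\begin{lemma}\label{lem:hiding}
For every $B\geq1$ there is $L$ with the following property. Let
$W_1,\dots,W_n$ be real functions on $\{0,1\}^{n\times L}\times C^n$ such that
$0\leq W_i(w,c)\leq1+B\cmax$ whenever $w$ has at most $B$ active columns. Then
there are distinct columns $e_1,\dots,e_B$ and matrices
$w^A\in\{0,1\}^{n\times L}$, for $A\subseteq[B]$, such that:
\begin{enumerate}
\item the active columns of $w^A$ are exactly the $e_b$ with $b\in A$;
\item if $b\in A$ and $S=A\setminus\{b\}$, then for all $i$ and $c$,
\[
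\bigl|W_i(w^A[i,S],c)-W_i(w^S[i,S],c)\bigr|\leq\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=\lfloor(1+B\cmax)/\eta\rfloor+1$. We define blocks $F_1,\dots,F_B$ in
increasing order. Given the first $b-1$ blocks, let $F_b\subseteq[q_b]^n$ be
provided by \cref{lem:forehead} for $r=R^{\kappa_b}$, where
\[
\kappa_b=|C|^n\cdot2^{n(|F_1|+\dots+|F_{b-1}|)}\cdot4^B.
\]
Put $L=\sum_b|F_b|$, and identify the $L$ columns with the disjoint union of the
blocks. None of this depends on the functions $W_i$.

Given these functions, we choose $y^b\in F_b$ and
$z^b\in[q_b]^n\setminus F_b$ in \emph{decreasing} order of $b$, and let $e_b$ be
column $y^b$ of block $b$. Suppose that the choices have been made for all blocks
after $b$. A \emph{context} for machine $i$ consists of:
\begin{itemize}
\item a vector $c\in C^n$;
\item any $0/1$ entries on the blocks before $b$, such that row $i$ has at most
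one $1$ in each of these blocks;
\item on each block $h>b$, one of the matrices $Q(y^h)$ and $Q(z^h)$, with row
$i$ replaced either by zero or by the indicator vector of $e_h$.
\end{itemize}
There are at most $\kappa_b$ contexts. Given a context and $y\in[q_b]^n$, fill
block $b$ with $Q(y)$ and set row $i$ to zero on this block. The resulting matrix
$w$ depends on $y$ only through $y_{-i}$. Its row $i$ has at most $B$ ones, so it
has at most $B$ active columns. Hence $\lfloor W_i(w,c)/\eta\rfloor$ takes one of
$R$ values. Let $\phi_i(y_{-i})$ be the list of these values over all contexts
for $i$.

There are at most $R^{\kappa_b}$ possible lists. By \cref{lem:forehead}, we can
choose $y^b\in F_b$ and $z^b\notin F_b$ with
$\phi_i(y^b_{-i})=\phi_i(z^b_{-i})$ for all $i$. Thus, for each machine $i$ and
in each of her contexts, replacing $y^b$ by $z^b$ changes $W_i$ by at most
$\eta$.

Once all choices are made, let $w^A$ equal $Q(y^b)$ on the blocks $b\in A$ and
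$Q(z^b)$ on the others. This gives part~1. For part~2, the matrices $w^A[i,S]$
and $w^S[i,S]$ agree outside block $b$. Together with $c$, their common entries
there form a context for $i$ at block $b$. On block $b$ they equal $Q(y^b)$ and
$Q(z^b)$, respectively, with row $i$ set to zero. The choice of $y^b$ and $z^b$
gives the claim.
\end{proof}

\paragraph{Making the active tasks interchangeable.}
We use Ramsey's theorem~\cite{Ramsey30} in the following form. For all $N$ and
$r$ there is $B$ such that, whenever the subsets of $[B]$ of size at most $N$ are
coloured with $r$ colours, there is an $N$-element set $H\subseteq[B]$ in which
any two subsets of equal size have the same colour.

\begin{proof}[Proof of \cref{lem:chain}]
Take $B$ from Ramsey's theorem with
\[
r=\bigl(\lfloor(1+N\cmax)/\eta\rfloor+1\bigr)^{n|C|^n}.
\]
Then take $L$ from \cref{lem:hiding}, and finally $m$ from \cref{lem:padding}.
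These numbers depend only on $n$, $N$ and $C$.

Given $\varepsilon\leq1/m$ and an admissible mechanism, choose $X$ and
$j_1,\dots,j_L$ by \cref{lem:padding}, and put $W_i(w,c)=V_i(X^w,c)$. The active
tasks of $X^w$ correspond to the active columns of $w$. So \cref{lem:bounded}
shows that the functions $W_i$ satisfy the hypothesis of \cref{lem:hiding}. Let
$e_1,\dots,e_B$ and $w^A$ be as in that lemma.

Colour each $A\subseteq[B]$ of size at most $N$ by the list of the numbers
$\lfloor W_i(w^A,c)/\eta\rfloor$ over all $i$ and $c$. By \cref{lem:bounded},
there are at most $r$ colours. Let $H$ be the set given by Ramsey's theorem, let
$A_s$ consist of its $s$ smallest elements, and define
\[
x^s=X^{w^{A_s}}\qquad(0\leq s\leq N).
\]
This pattern has exactly $s$ active tasks, and part~1 of \cref{lem:chain} follows
from part~1 of \cref{lem:padding}.

For part~2, write $A=A_s$. Suppose that on $(x^s,c)$ machine $i$ receives the
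task of column $e_b$, where $b\in A$. Let $S=A\setminus\{b\}$, and let $w'$ be
$w^A$ with entry $(i,e_b)$ set to $0$. By \cref{lem:disutility},
\[
W_i(w',c)=V_i(x^s,c)-c_i.
\]
We claim that $W_i(\cdot,c)$ changes by at most $\eta$ in each step of the
sequence
\[
w',\qquad w^A[i,S],\qquad w^S[i,S],\qquad w^S,\qquad w^{A_{s-1}}.
\]
The active columns of both $w'$ and $w^S$ are the $e_h$ with $h\in S$. Hence
$w^A[i,S]$ arises from $w'$, and $w^S[i,S]$ from $w^S$, by setting row $i$ to $0$
in all inactive columns. So part~2 of \cref{lem:padding} bounds the first and
third steps. Part~2 of \cref{lem:hiding} bounds the second. For the fourth, $S$
and $A_{s-1}$ are subsets of $H$ of equal size, so they have the same colour.

Since $W_i(w^{A_{s-1}},c)=V_i(x^{s-1},c)$, we conclude that
$|V_i(x^s,c)-c_i-V_i(x^{s-1},c)|\leq4\eta$.
\end{proof}

\section{Randomized Upper Bounds}\label{sec:randomized}

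It remains to show that the domain of \cref{th:main} is easy for randomized
mechanisms. We prove this for a larger domain, in which the entries of a row can
be chosen independently.

\begin{theorem}\label{th:randomized}
Let $m\geq1$, $0<\delta<1$ and $\varepsilon=\frac{\delta}{2m}$. On the domain of
all $n\times m$ matrices with entries in
$\{0,\varepsilon\}\cup[1,1+\frac\delta2]$, there are:
\begin{enumerate}
\item a truthful-in-expectation mechanism whose makespan is at most
$(1+\delta)\opt$ in every outcome;
\item a universally truthful mechanism with approximation ratio
$O(\log n/\log\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call an entry \emph{low} if it is $0$ or $\varepsilon$, and \emph{high}
otherwise. A task is \emph{heavy} if all its reported entries are high, and
\emph{light} otherwise. Both mechanisms give each light task to a machine with
the smallest entry. They break ties so as to minimize the makespan of the light
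tasks.

The first mechanism deals out the heavy tasks cyclically, starting at a uniformly
random machine. Each heavy task thus goes to each machine with probability $1/n$.
The second draws in advance an independent, uniformly random \emph{default}
machine for every task, and gives each heavy task to its default machine.

\emph{Truthfulness.} Payments are sums over tasks. We show that reporting the
true row maximizes the utility of machine $i$ from each task $j$ separately. Let
$t_{ij}$ be her true cost, and let $\mu$ be the smallest report of another
machine for $j$.

If $\mu$ is low, both mechanisms pay her $\mu$ if she receives $j$, and nothing
otherwise. The truth gives her $\max\{0,\mu-t_{ij}\}$, however ties are broken.
No report gives more.

Suppose that $\mu$ is high. The first mechanism pays her $2/n$ for a high report,
after which she receives $j$ with probability $1/n$. It pays $2/n+(1-1/n)/2$ for
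a low report, after which she receives $j$ with certainty. The expected gain of a
low report over a high one is $(1-1/n)(1/2-t_{ij})$. This is positive if $t_{ij}$
is low and negative if it is high.

In the second mechanism, if she is the default machine, she receives $j$ whatever
she reports, and is paid $2$. Otherwise she receives $j$ exactly when her report
is low, and is then paid $1/2$. The truth is optimal for every choice of the
defaults.

\emph{Approximation.} If there is no heavy task, then $\opt\leq m\varepsilon<1$,
so an optimal allocation uses only low entries. We may also assume that it uses a
zero entry for each task that has one. Both mechanisms are therefore optimal in
this case.

If there are $h\geq1$ heavy tasks, then $\opt\geq\lceil h/n\rceil\geq1$. The
light tasks add at most $m\varepsilon=\delta/2$ to any load. The first mechanism
thus has makespan at most
\[
\Bigl(1+\frac\delta2\Bigr)\Bigl\lceil\frac hn\Bigr\rceil+\frac\delta2
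\leq(1+\delta)\opt.
\]
For the second, split the heavy tasks into $\lceil h/n\rceil$ groups of at most
$n$ tasks. When at most $n$ balls are thrown independently and uniformly into $n$
bins, the expected maximum load is $O(\log n/\log\log n)$~\cite{Gonnet81}.
Summing this bound over the groups completes the proof.
\end{proof}

\end{document}
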